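# Factored Linear Models and Error Amplification below √d with Few Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much of the error of a $d$-dimensional linear architecture is passed on to a learned policy. The architecture is assumed accurate only on backups of its own bounded value functions, as in the definition of the inherent Bellman error. Known sample-efficient methods multiply this error by at least $\sqrt d$, which is unavoidable when actions are very numerous. We show that few actions remove this barrier. With $A$ actions, horizon $H$ and any integer $r\ge1$, an online learner can limit the factor to $d^{8/r}(2H\ln A)^{O(r)}$ using $(2A)^{2r}$ times polynomially many episodes. For two actions, and for features with a separate block per action, a small inherent Bellman error is the only structural assumption. Otherwise we also require accurate backups of the uniform policy. Conversely, a learner with fewer than $A^r/2-1$ episodes can be forced to suffer a factor of $d^{1/(8r)}$, up to logarithms. The results concern sample complexity; the learner is not computationally efficient.**

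## I. Introduction

A model of an environment is useful if it leads to a good policy, and for this it need not predict everything. Yao, Szepesvári, Ávila Pires and Zhang [1] made this precise for *factored linear models*, whose transition kernels are linear in $d$ features and may be signed. Under a norm constraint on the model, they bound the loss of its policy through the model's error on a class of value functions, with no factor depending on $d$ (see also [2]). That bound takes the model as given. We ask what can be achieved by a learner that has only the features and must explore.

The matching notion in learning theory is the inherent Bellman error [3], [4]. The algorithm of Zanette et al. [4] multiplies this error by $\sqrt d$. They show that the factor is necessary, using bandit problems with very many actions [5], [6]. Limiting the number of actions is not an obvious remedy, because a sequence of binary decisions can select among exponentially many options. Indeed, when value functions are merely assumed to be approximately linear, Du et al. [5] obtain the same obstruction with two actions.

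We prove that under a small inherent Bellman error the situation is different. With two actions and error $\epsilon$, polynomially many episodes suffice to find a policy whose loss is at most

$$
(2H)^{O(1)}\exp\!\Big(O\big(\sqrt{\ln d\,\ln 2H}\big)\Big)\,\epsilon .
$$

The factor is $d^{o(1)}$ whenever $H=d^{o(1)}$. For $A$ actions we add the requirement that backups of the uniform policy be accurate. Upper and lower bounds then show that a factor of $d^{\Theta(1/r)}$ costs $A^{\Theta(r)}$ episodes. Our upper bounds improve on $\sqrt d$ when $d$ exceeds a sufficiently large power of $2H\ln A$.

The closest earlier result is due to Amortila, Cao and Krishnamurthy [7]. They avoid amplification when one distribution covers the visitation distributions of all policies. Such a distribution exists in linear MDPs with few actions [8], but our assumption provides none, and it does not make the kernel close to a factored one in total variation. Golowich and Moitra [9] use few actions for a different purpose, namely efficient computation when the inherent Bellman error is zero.

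The main step is structural. The known lower bounds rely on features that approximate a very large identity matrix. We show that the maximum over actions can serve as an OR gate, which assembles the rows of such a matrix into indicators of arbitrary subsets. A space of low dimension cannot hold all of these.

## II. Background and Notation

We consider an episodic MDP with horizon $H$, measurable state spaces $\mathcal X_1,\dots,\mathcal X_H$, initial state $x_1$, and an action set $\mathcal A$ of size $A\ge2$. Let $\mathcal Z_h=\mathcal X_h\times\mathcal A$. At stage $h$ the learner sees $X_h$ and picks an action, forming the pair $Z_h\in\mathcal Z_h$. It observes a reward $R_h\in[0,1]$ with conditional mean $f(Z_h)$ and moves to $X_{h+1}\sim\mathcal P(\cdot|Z_h)$. Both $f$ and $\mathcal P$ are unknown, and the learner can only run episodes from $x_1$. The *loss* of a policy $\alpha$ is $V^*(x_1)-V^\alpha(x_1)$, where values are expected total rewards.

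All norms of functions are supremum norms. We write $(\mathcal PV)(z)=\int V(x')\mathcal P(dx'|z)$. For a function $q$ of state-action pairs, let

$$
Mq(x)=\max_a q(x,a),\qquad Uq(x)=\frac1A\sum_a q(x,a),\qquad \operatorname{sp}q(x)=\max_a q(x,a)-\min_a q(x,a).
$$

Functions indexed by stage $H+1$ are zero.

The learner knows a bounded measurable feature map $\psi$ from state-action pairs to $\mathbb R^d$. Let $\mathcal L_h$ be the space of functions $z\mapsto\psi(z)^\top w$ on $\mathcal Z_h$. We write $\operatorname{dist}(\cdot,\mathcal L_h)$ for the distance to this space. The distance is attained, because the space is finite-dimensional.

Throughout, $r\ge1$ is an integer of the learner's choice, and

$$
N=dH+2,\qquad k=\lceil N^{1/r}\rceil\ge2,\qquad L=9\ln A,\qquad G=5LH. \tag{1}
$$

## III. The Value-Accuracy Framework

We ask the features to be accurate only on the value functions that they themselves generate.

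**Assumption A1** For every $h$ and every $q\in\mathcal L_{h+1}$,

$$
\operatorname{dist}(f,\mathcal L_h)\le\epsilon,\qquad
\operatorname{dist}(\mathcal PMq,\mathcal L_h)\le\epsilon\|q\|,\qquad
\operatorname{dist}(\mathcal PUq,\mathcal L_h)\le\epsilon\|q\|.
$$

The assumption stays true when $\epsilon$ is increased. We may therefore take $\epsilon\in(0,1]$ to be any known upper bound on the error. Several familiar settings are covered.

**Example 1** (Factored Linear Models). *Let $\hat{\mathcal P}(dx'|z)=\xi(dx')^\top\psi(z)$, where $\xi$ is a vector of finite signed measures [1]. Then $\hat{\mathcal P}V\in\mathcal L_h$ for every bounded $V$ on $\mathcal X_{h+1}$. So A1 holds if the rewards are within $\epsilon$ of linear and $\|(\hat{\mathcal P}-\mathcal P)V\|\le\epsilon\|q\|$ for $V=Mq$ and $V=Uq$. The model need not be known, and its norm is not constrained.*

**Example 2** (Inherent Bellman Error). *Suppose that $\operatorname{dist}(f+\mathcal PMq,\mathcal L_h)\le\mathcal I$ whenever $q\in\mathcal L_{h+1}$ and $\|q\|\le1$, as in [4]. Taking $q=0$, subtracting and rescaling gives the first two conditions of A1 with $\epsilon=2\mathcal I$. For two actions the third follows, because $Uq=(Mq-M(-q))/2$.*

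**Example 3** (One Block per Action). *Let $\psi(x,a)=e_a\otimes\phi(x)$, the encoding used in the least-squares example of [1]. The function $\bar q(x,a)=Uq(x)$ is linear in $\psi$, has norm at most $\|q\|$, and satisfies $M\bar q=Uq$. Hence the third condition follows from the second for every $A$.*

**Motivating examples.** The first example shows how little A1 says about the kernel. The second shows the difficulty that we must overcome.

Ex. 1 (no covering distribution). Let $\mathcal A=\{-1,1\}$ and $H\ge3$. The state is the list of past actions. The features are a constant, the past actions and the current action. With linear rewards, A1 holds with zero error. However, each of the $2^H$ final pairs is reached surely by some policy, so no distribution covers all policies with a density ratio below $2^H$. Moreover, the parity of the actions is orthogonal to all affine functions. Every factored model with these features therefore has $\ell_1$ error at least one.

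Ex. 2 (an approximate identity, after [5]). Give the $2^H$ leaves of a binary tree unit feature vectors with pairwise inner products at most $\epsilon$ in absolute value. Dimension $O(H/\epsilon^2)$ is enough. The indicator of every leaf is then nearly linear, and a reward hidden at one leaf can be found only by exhaustive search.

### A. A Bound on Approximate Identities

We now show that A1 limits configurations like that of Ex. 2.

A *probe* is a sequence $g=(g_1,\dots,g_H)$ with $g_h\in\mathcal L_h$. Its norm is $\|g\|=\max_h\|g_h\|$, and its value under a policy $\alpha$ is

$$
g[\alpha]=\mathbb E_\alpha\sum_{h=1}^H g_h(Z_h).
$$

For $1\le t\le H+1$, let $\alpha^t$ follow $\alpha$ before stage $t$ and act uniformly at random from stage $t$ on. Thus $\alpha^{H+1}=\alpha$, and $\alpha^1$ is the uniform policy, which we denote by $\upsilon$.

**Definition 1** (Quiet Probe). *A probe $g$ is $(\eta,\delta)$-quiet on $\alpha$ if*

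$$
\mathbb E_{\alpha^t}\sum_{h=1}^H\big(|g_h(Z_h)|-\eta\big)_+\le\delta\qquad\text{for all }1\le t\le H+1 .
$$

Our first main result says that, among sufficiently many policies, not every one can have a probe that is large on it and quiet on all the others. All proofs are in the Appendix.

**Theorem 1.** *Assume A1, and let $\eta,B>0$ satisfy $k^4HB\epsilon\le\eta\le B$. Let $\alpha_1,\dots,\alpha_N$ be policies, and let $g^1,\dots,g^N$ be probes of norm at most $B$. Suppose that $g^i$ is $(\eta,\eta/(kA)^r)$-quiet on $\alpha_j$ whenever $i\ne j$. Then for some $i$,*

$$
g^i[\alpha_i]<k^4H(4G)^r\eta .
$$

In Ex. 2, the ratio of diagonal to off-diagonal entries is about $\sqrt{d/H}$, for exponentially many rows. In Theorem 1 the dimension enters this ratio only through $k^4\approx(dH)^{4/r}$, already at $dH+2$ rows.

### B. Merging Probes

To prove Theorem 1 we combine probes. Adding $k$ of them will not do, since this can multiply both their norm and their off-diagonal entries by $k$. We need an operation that behaves like a maximum over probes, while A1 offers only a maximum over actions. The next construction obtains the former from the latter.

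Given $p_1,\dots,p_k:\mathcal A\to\mathbb R$, put $m(c)=\max_a\sum_jc_jp_j(a)$ for $c\in\mathbb R^k$. Let $J$ be a uniformly random subset of $\{1,\dots,k\}$. Given $J$, draw vectors $c$ and $\sigma$ with independent coordinates:

- for $j\notin J$, $c_j$ is uniform on $[-1,1]$ and $\sigma_j=0$;
- for $j\in J$, $c_j=0$ and $\sigma_j$ is a uniform sign.

With $\theta=k^{-3}$, define

$$
\Gamma(p_1,\dots,p_k)=\theta^{-1}\,\mathbb E\big[m(c+\theta\sigma)-m(c)\big]. \tag{2}
$$

**Lemma 2.** *Let $s_j=\max_ap_j(a)-\min_ap_j(a)$. Then $0\le\Gamma\le L\max_js_j$, and for every $j$,*

$$
\Gamma\ge\frac{s_j}4-k^3\sum_{l\ne j}s_l .
$$

Thus $\Gamma$ detects a single large input, and its upper bound does not grow with $k$. It is also an average of differences of maxima over actions, so A1 applies to it.

The quantity $\Gamma$ sees only differences between actions. This is enough for us. If a probe is large on some policy and quiet on the uniform policy, then its action values must differ across actions along the first policy's trajectories.

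**Lemma 3.** *Assume A1, $k^4HB\epsilon\le\eta\le B$ and $A\delta\le\eta$. Let $g^1,\dots,g^k$ be probes of norm at most $B$ that are $(\eta,\delta)$-quiet on $\upsilon$. There is a probe $g$ with $\|g\|\le GB$ such that the following hold for every policy $\alpha$.*

*(a) If all the $g^l$ are $(\eta,\delta)$-quiet on $\alpha$, then $g$ is $(G\eta,\,GkA\delta)$-quiet on $\alpha$.*

*(b) If all the $g^l$ with $l\ne j$ are $(\eta,\delta)$-quiet on $\alpha$, then $g[\alpha]\ge\frac14g^j[\alpha]-6k^4H^2\eta$.*

Each merge multiplies $B$ and $\eta$ by $G$, which does not depend on $k$. The factor $kA$ falls on $\delta$ alone, and a learner can make $\delta$ small by taking more samples. After $r$ layers of merging, any subset of the $N$ policies has its own probe.

## IV. Learning a Policy

In this section we turn Theorem 1 into a learning method and state its guarantee.

### A. The Elimination Approach

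The learner keeps a finite set of candidate action-value functions. It runs the greedy policy of an optimistic candidate and discards the candidates that the data refute, as in [10]. Two details matter.

First, the candidate is drawn at random, in the spirit of posterior sampling [11]. Theorem 1, applied to $N$ independent draws, shows that one draw has a fair chance of being good or of refuting many other candidates. Second, residuals are tested only where a probe is large. This filtering is adapted from disagreement-based regression [7].

Put

$$
\eta=10k^4H^2\epsilon,\qquad\delta=\eta/(kA)^r . \tag{3}
$$

Let $\mathcal Q$ and $\mathcal W$ be $H\epsilon$-nets inside the balls of probes of radius $4H$ and $10H$, respectively. By the usual volume bound, each can be chosen with at most $(1+20/\epsilon)^{dH}$ elements.

For $q\in\mathcal Q$, let $\alpha_q$ be its greedy policy, with ties broken in a fixed order. Let $v(q)=Mq_1(x_1)$, and call $\lfloor v(q)/\epsilon\rfloor$ the *level* of $q$. For $g\in\mathcal W$, one episode yields the statistic

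$$
Y(q,g)=\sum_{h=1}^H\mathbb I_{\{|g_h(Z_h)|>\eta\}}\Big(\operatorname{sign}(g_h(Z_h))\big(q_h(Z_h)-R_h-Mq_{h+1}(X_{h+1})\big)-7H\epsilon\Big). \tag{4}
$$

For a failure probability $\zeta\in(0,1)$, set

$$
T_0=\frac{9H}{\epsilon}\big(1+2N^2\ln|\mathcal Q|\big),\qquad
T=\Big\lceil2N^2\Big(2T_0+8\ln\frac2\zeta\Big)\Big\rceil,
$$

$$
n=\Big\lceil\frac{800H^4}{\delta^2}\ln\frac{4T(H+2)|\mathcal Q||\mathcal W|}{\zeta}\Big\rceil .
$$

**Algorithm 1** Randomized elimination with filtered residuals.

Input: $\psi$, $\epsilon$, $r$, $\zeta$. Output: a policy.

1. Set $\mathcal C=\mathcal Q$.
2. Repeat $T$ times, stopping early if $\mathcal C$ is empty:
   - Draw $q$ uniformly from the members of $\mathcal C$ of highest level.
   - For each $t=1,\dots,H+1$, run a batch of $n$ episodes of $\alpha_q^t$.
   - Record the average total reward of batch $H+1$.
   - Delete from $\mathcal C$ every $q'$ for which some batch average of $Y(q',g)$, with $g\in\mathcal W$, is at least $\delta/2$.
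3. Return the policy $\alpha_q$ with the largest recorded reward.

### B. The Error Bound

**Theorem 4.** *Under A1, for every integer $r\ge1$, Algorithm 1 uses*

$$
\tilde O\big((2A)^{2r}d^8H^{10}\epsilon^{-3}\big)
$$

*episodes. With probability at least $1-\zeta$, it returns a policy with loss at most $K\epsilon$, where*

$$
K=20\,k^8H^3(180H\ln A)^r\le5120\,(3dH)^{8/r}H^3(180H\ln A)^r .
$$

*Here $\tilde O$ hides powers of logarithms of $d$, $H$, $1/\epsilon$ and $1/\zeta$.*

For fixed $r$, the number of episodes is polynomial in all the parameters, and $K$ is $d^{8/r}$ times a polynomial in $H$ and $\ln A$. The exponent of $d$ can thus be made as small as we like. We have not optimized the constants or the other exponents. Letting $r$ grow slowly gives the result announced in the introduction.

**Corollary 5.** *Suppose that there are two actions and that the inherent Bellman error, in the sense of Example 2, is at most $\epsilon$. Using $\operatorname{poly}(d,H,1/\epsilon,\ln(1/\zeta))$ episodes, one can find, with probability at least $1-\zeta$, a policy with loss at most*

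$$
(2H)^C\exp\!\big(C\sqrt{\ln d\,\ln2H}\big)\,\epsilon ,
$$

*where $C$ is an absolute constant.*

We can also return to the discounted setting of [1].

**Corollary 6.** *Consider a $\gamma$-discounted MDP with rewards in $[0,1]$ that can be restarted at $x_1$. Suppose that it has a factored linear model as in Example 1, with $\epsilon\le1/2$. Put $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$. With the number of episodes and the confidence of Theorem 4, one can find a policy whose discounted loss at $x_1$ is at most $(K+1/(1-\gamma))\epsilon$.*

The learner never constructs this model. Its existence is enough.

## V. A Lower Bound

Theorem 4 pays for a smaller exponent of $d$ with a larger exponent of $A$. The next result shows that this exchange is necessary.

**Theorem 7.** *Let $A\ge2$, $H\ge r\ge1$, $0<\epsilon\le1$ and $d\ge4r\ln(A)\,(2/\epsilon)^{8r}$. There are a feature map and a family of MDPs satisfying A1 such that every learner using at most $A^r/2-1$ episodes has expected loss at least $1/2$ on some member of the family.*

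Solving for $\epsilon$ when $d$ is large shows that the error is multiplied by at least $\frac14\big(d/(4r\ln A)\big)^{1/(8r)}$. Now fix an integer $s\ge1$, and consider a learner that uses $A^s\operatorname{poly}(d,H,1/\epsilon)$ episodes. Taking $H=r=s+1$ and $A$ a large power of $d$ shows that its factor is $d^{\Omega(1/s)}$. For $s\ge2$, Theorem 4 attains $d^{O(1/s)}$ within such a budget, up to powers of $H\ln A$. The two bounds thus determine the exponent of $d$ up to a constant factor.

## VI. Conclusion

We have shown that the $\sqrt d$ amplification of the inherent Bellman error can be avoided with two actions. It can also be avoided with $A$ actions when backups of the uniform policy are accurate, and a factor of $d^{\Theta(1/r)}$ then costs $A^{\Theta(r)}$ episodes. The reason is that approximate closure under the Bellman operator, unlike approximate linearity of value functions, restricts the approximate identity matrices that policies can reach.

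Three questions remain open. We do not know whether the factor $H^r$ is necessary, or whether the condition on the uniform policy can be dropped for general features when $A\ge3$. We also do not know whether the guarantee can be met in polynomial time, since Algorithm 1 enumerates exponentially large nets.

## Appendix

### A. Proof of Lemma 2

The function $m$ is convex, and $\sigma$ has mean zero given $(J,c)$. Hence $\Gamma\ge0$. Adding a constant to any $p_j$ leaves $\Gamma$ unchanged, so we may assume that $p_j$ has maximum $s_j/2$ and minimum $-s_j/2$.

*Lower bound.* Replacing every $p_l$ with $l\ne j$ by zero changes each of the two terms in (2) by at most $\frac12\sum_{l\ne j}s_l$. After the replacement, $m(c)=|c_j|s_j/2$. The difference of the two terms is then $\theta s_j/2$ if $j\in J$, and zero otherwise. Taking expectations and dividing by $\theta$ gives the bound.

*Upper bound.* By scaling, assume $\max_js_j=1$, and write $p(a)=(p_j(a))_j$. Let $a^*$ be the first action attaining $m(c)$, and $b^*$ the first action attaining $m(c+\theta\sigma)$. Then

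$$
m(c+\theta\sigma)-m(c)\le\theta\sigma^\top p(b^*),\qquad\mathbb E\,\sigma^\top p(a^*)=0.
$$

Put $\Delta_j(a,b)=|p_j(a)-p_j(b)|\in[0,1]$ and

$$
D(a,b)=\sum_{j\in J}\Delta_j(a,b)-2\sum_{j\notin J}\Delta_j(a,b).
$$

We obtain

$$
\Gamma\le\mathbb E\sum_{j\in J}\Delta_j(a^*,b^*)\le\mathbb E\max_{a,b}D(a,b)+2\,\mathbb E\sum_{j\notin J}\Delta_j(a^*,b^*). \tag{5}
$$

The convex function $(e^y+e^{-2y})/2$ is at most one at $y=0$ and at $y=1/3$, and hence between them. So $\mathbb Ee^{D(a,b)/3}\le1$ for every fixed pair $(a,b)$. By Jensen's inequality, the first term of (5) is at most $3\ln(A^2)=6\ln A$.

For the second term, the optimality of $b^*$ gives $c^\top p(b^*)\ge m(c)-\theta k=m(c)-k^{-2}$. Fix $J$, an index $j\notin J$, and all coordinates of $c$ other than $c_j$. Let $\varphi(y)$ be the value of $m(c)$ at $c_j=y$, and let $\kappa=1/k$. Bound $\varphi(y+\kappa)$ from below using whichever of $a^*,b^*$ has the larger $p_j$, and bound $\varphi(y-\kappa)$ using the other. This gives

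$$
\kappa\,\Delta_j(a^*,b^*)\le\varphi(y+\kappa)+\varphi(y-\kappa)-2\varphi(y)+k^{-2}.
$$

The function $\varphi$ is convex and piecewise linear, and its slope increases by at most one in total. Its second difference is therefore nonnegative, with integral at most $\kappa^2$ over $\mathbb R$. Since $c_j$ has density $1/2$, the conditional mean of $\Delta_j(a^*,b^*)$ is at most $\kappa/2+k^{-2}/\kappa=3/(2k)$.

Each index lies outside $J$ with probability $1/2$, so the second term of (5) is at most $3/2$. Finally, $6\ln A+3/2\le L$. ∎

### B. Linear Backups

**Lemma 8.** *Assume A1 and $H\epsilon\le1/2$. Let $O$ be $M$ or $U$, and let $g$ be a probe with $\|g\|\le B$. There is a probe $u$ with $\|u\|\le2HB$ and $\|u_h-g_h-\mathcal POu_{h+1}\|\le2HB\epsilon$ for all $h$.*

*Proof.* Working backwards, let $u_h$ be $g_h$ plus an element of $\mathcal L_h$ nearest to $\mathcal POu_{h+1}$. Then $\|u_h\|\le B+(1+\epsilon)\|u_{h+1}\|$, so $\|u\|\le HB(1+\epsilon)^H\le2HB$. The error bound follows from A1. ∎

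### C. Proof of Lemma 3

The hypotheses give $H\epsilon\le k^{-4}\le1/16$. Apply Lemma 8 to $g^j$ with $O=U$, obtaining $u^j$. Let $\bar u^j$ be the true action-value function of $\upsilon$ for the rewards $g^j$. Summing the errors over the stages gives

$$
\|u^j_h-\bar u^j_h\|\le2H^2B\epsilon\le H\eta/8. \tag{6}
$$

Write $s^j_h=\operatorname{sp}u^j_h$, so that $s^j_h\le4HB$.

*Quiet probes have small spans.* Suppose that $g^j$ is $(\eta,\delta)$-quiet on $\alpha$. Let $y_h(z)$ be the expectation of $\sum_{h'\ge h}(|g^j_{h'}(Z_{h'})|-\eta)_+$ when we start from $Z_h=z$ and act uniformly afterwards. Then $|\bar u^j_h|\le H\eta+y_h$, and (6) gives

$$
s^j_h\le3H\eta+2My_h\le3H\eta+2A\,Uy_h .
$$

The state $X_h$ has the same law under $\alpha^t$ as under $\alpha^{\min(t,h)}$, and the latter policy is uniform from stage $h$ on. Hence $\mathbb E_{\alpha^t}Uy_h(X_h)\le\delta$. Using $A\delta\le\eta$, we get for all $t$ and $h$

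$$
\mathbb E_{\alpha^t}\big(s^j_h(X_h)-3H\eta\big)_+\le2A\delta,\qquad
\mathbb E_{\alpha^t}s^j_h(X_h)\le5H\eta. \tag{7}
$$

*Construction.* Let $\Gamma_h(x)=\Gamma(u^1_h(x,\cdot),\dots,u^k_h(x,\cdot))$. By (2), $\Gamma_h$ is an average of functions $k^3(Mq-Mq')$, where $q,q'\in\mathcal L_h$ have norm at most $2kHB$. These functions depend continuously on $(c,\sigma)$ in the supremum norm, and distance to a subspace is a continuous seminorm. So A1 yields

$$
\operatorname{dist}(\mathcal P\Gamma_{h+1},\mathcal L_h)\le4k^4HB\epsilon\le4\eta .
$$

Let $g_h\in\mathcal L_h$ attain this distance, with $g_H=0$. By Lemma 2, $\|g\|\le4LHB+4\eta\le GB$.

*Part (a).* Lemma 2 gives

$$
0\le\Gamma_h\le3LH\eta+L\sum_l(s^l_h-3H\eta)_+ .
$$

Also $|g_h|\le\mathcal P\Gamma_{h+1}+4\eta$ and $3LH+4\le G$. By (7),

$$
\mathbb E_{\alpha^t}\sum_h\big(|g_h(Z_h)|-G\eta\big)_+\le HLk\cdot2A\delta\le GkA\delta .
$$

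*Part (b).* Telescoping and (6) give

$$
g^j[\alpha]-g^j[\upsilon]=\mathbb E_\alpha\sum_h\big(\bar u^j_h(Z_h)-U\bar u^j_h(X_h)\big)\le\mathbb E_\alpha\sum_hs^j_h(X_h)+H^2\eta/4 .
$$

Since $g^j$ is quiet on $\upsilon$, we have $g^j[\upsilon]\le2H\eta$, and (7) gives $s^j_1(x_1)\le5H\eta$. Therefore

$$
\mathbb E_\alpha\sum_{h\ge2}s^j_h(X_h)\ge g^j[\alpha]-8H^2\eta .
$$

Now use the lower bound of Lemma 2, together with (7) for each $l\ne j$:

$$
g[\alpha]\ge\mathbb E_\alpha\sum_{h\ge2}\Gamma_h(X_h)-4H\eta\ge\tfrac14g^j[\alpha]-2H^2\eta-5k^4H^2\eta-4H\eta .
$$

As $k^4\ge16$, this proves (b). ∎

### D. Proof of Theorem 1

Suppose that $g^i[\alpha_i]\ge\beta_0:=k^4H(4G)^r\eta$ for every $i$. Define

$$
B_m=G^mB,\qquad\eta_m=G^m\eta,\qquad\delta_m=\eta_m(kA)^{m-r},\qquad\beta_{m+1}=\beta_m/4-6k^4H^2\eta_m .
$$

For $m<r$, the triple $(B_m,\eta_m,\delta_m)$ satisfies the numerical hypotheses of Lemma 3.

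Fix $S\subseteq\{1,\dots,N\}$, and take a complete $k$-ary tree of height $r$. It has $k^r\ge N$ leaves. Put $g^i$ at leaf $i$ when $i\in S$, and put the zero probe at every other leaf. At each internal node, merge the probes of its children by Lemma 3.

Consider a node of height $m$, and let $I$ be the set of leaves below it that belong to $S$. We claim that its probe

- has norm at most $B_m$;
- is $(\eta_m,\delta_m)$-quiet on $\upsilon$ and on every $\alpha_j$ with $j\notin I$;
- has value at least $\beta_m$ under every $\alpha_j$ with $j\in I$.

For leaves this is the hypothesis, because a probe that is quiet on any policy is quiet on $\upsilon$. The induction step is Lemma 3, since each $j\in I$ lies below exactly one child.

Let $g^S$ be the probe at the root. For $j\notin S$, quietness gives $g^S[\alpha_j]\le H\eta_r+\delta_r\le2H\eta_r$. Since $4G-1\ge120H$, we also have

$$
4^r\beta_r=\beta_0-24k^4H^2\eta\sum_{m<r}(4G)^m\ge\tfrac45\beta_0 .
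$$

So for $j\in S$ we get $g^S[\alpha_j]\ge\frac45k^4H\eta_r>2H\eta_r$.

The value $g[\alpha]$ is a linear function of the vector $(\mathbb E_\alpha\psi(Z_h))_{h\le H}\in\mathbb R^{dH}$. As $S$ was arbitrary, halfspaces shatter $dH+2$ points of $\mathbb R^{dH}$. This contradicts Radon's theorem, by which any such points can be split into two sets with intersecting convex hulls. ∎

### E. Proof of Theorem 4

If $k^4H\epsilon>1$, then $K\epsilon>H$ and the loss bound is trivial. Assume otherwise. Then (3) satisfies the hypothesis of Theorem 1 with $B=10H$. Put $\beta=k^4H(4G)^r\eta=K\epsilon/2$.

*Residuals.* For $q\in\mathcal Q$, let $b^q_h=q_h-f-\mathcal PMq_{h+1}$. This function has norm at most $9H$ and, by A1, lies within $5H\epsilon$ of $\mathcal L_h$. Hence we can fix $g^q\in\mathcal W$ with

$$
\|g^q_h-b^q_h\|\le6H\epsilon\qquad\text{for all }h. \tag{8}
$$

The rewards are within $\epsilon$ of a probe of norm at most 2. Apply Lemma 8 to this probe with $O=M$, and round the result to the net. This gives $q^\circ\in\mathcal Q$ with $\|b^{q^\circ}_h\|\le7H\epsilon$ for all $h$. Consequently $v(q^\circ)\ge V^*(x_1)-7H^2\epsilon$.

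*The tests.* Under every policy, $\mathbb EY(q^\circ,g)\le0$ for all $g\in\mathcal W$. By (8) and $\eta\ge13H\epsilon$, under every policy we also have

$$
\mathbb EY(q,g^q)\ge\mathbb E\sum_h\big(|g^q_h(Z_h)|-\eta\big)_+ .
$$

Moreover $|Y|\le10H^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/2$ every average formed by the algorithm differs from its mean by less than $\delta/2$. Call this event $\mathcal E$.

On $\mathcal E$, the candidate $q^\circ$ is never deleted. Furthermore, a round that draws $q$ deletes every $q'$ such that $g^{q'}$ is not $(\eta,\delta)$-quiet on $\alpha_q$. When $g^{q'}$ fails to be quiet in this way, we say that $q$ *refutes* $q'$.

*Progress.* Call $q$ *good* if $g^q[\alpha_q]<\beta$. Consider a round, and let $\mathcal D$ be the set from which it draws. Put $\chi(q)=1$ if $q$ is good. Otherwise let $\chi(q)$ be the fraction of $\mathcal D$ that $q$ refutes.

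Take $N$ independent uniform draws from $\mathcal D$. Theorem 1 does not require distinct policies or probes. It shows that either one of the draws is good, or one of them refutes another. A union bound gives

$$
1\le N\,\mathbb E\chi+N(N-1)\,\mathbb E\chi=N^2\,\mathbb E\chi .
$$

Let $p_0=1/(2N^2)$. Since $0\le\chi\le1$, the round has $\chi(q)\ge p_0$ with conditional probability at least $p_0$. Call such a round *successful*, and count any rounds skipped by early stopping as successful too. The number of successful rounds stochastically dominates a binomial variable with parameters $T$ and $p_0$. By the Chernoff bound, it exceeds $T_0$ with probability at least $1-\zeta/2$.

On $\mathcal E$ no round is skipped. A successful round whose draw is not good deletes at least a fraction $p_0$ of the highest level. There are at most $9H/\epsilon$ levels, and each allows at most $1+\ln|\mathcal Q|/p_0$ such rounds. So there are at most $T_0$ of them in total. Hence, with probability at least $1-\zeta$, the event $\mathcal E$ holds and some good $q$ is drawn.

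*The loss.* The level of this $q$ is at least that of $q^\circ$, so $v(q)\ge V^*(x_1)-8H^2\epsilon$. Telescoping along the greedy policy and using (8),

$$
v(q)-V^{\alpha_q}(x_1)=\mathbb E_{\alpha_q}\sum_hb^q_h(Z_h)\le\beta+6H^2\epsilon .
$$

The final selection loses at most a further $\delta$. The total loss is at most $\beta+14H^2\epsilon+\delta\le2\beta=K\epsilon$.

*The number of episodes.* We have $k\le2N^{1/r}$ and $N\le3dH$, which gives the second expression for $K$. It also gives $1/\delta\le(2A)^rN/(H^2\epsilon)$. Therefore $n=\tilde O((2A)^{2r}d^3H^3\epsilon^{-2})$ and $T=\tilde O(d^5H^6\epsilon^{-1})$. The algorithm runs at most $T(H+1)n$ episodes. ∎

### F. Proofs of Corollaries 5 and 6

Corollary 5 is trivial if $\epsilon>1/2$. Otherwise A1 holds with error $2\epsilon$, by Example 2. Take $r=\lceil\sqrt{\ln N/\ln2H}\,\rceil$. Then $(2A)^{2r}=16^r$ is polynomial in $N$, and

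$$
\ln K=O\big(\ln2H+\sqrt{\ln N\ln2H}\big)=O\big(\ln2H+\sqrt{\ln d\ln2H}\big).
$$

For Corollary 6, truncate episodes after $H$ steps, and multiply the reward at stage $h$ by $\gamma^{h-1}$. The resulting episodic MDP satisfies A1. Apply Theorem 4, and continue the returned policy arbitrarily. Truncation adds at most $\gamma^H/(1-\gamma)\le\epsilon/(1-\gamma)$ to the loss. ∎

### G. Proof of Theorem 7

We use the tree of [5], and add states that force bounded linear functions to be nearly sparse on it. Put $\lambda=4/\epsilon^2$, $\mu=\lambda^{-2r}$ and $\rho_h=\lambda^{r-h+1}$.

Take $A^r$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. A given pair has inner product exceeding $\mu$ in absolute value with probability at most $2e^{-d\mu^2/2}\le2A^{-2r}$. There are fewer than $A^{2r}/2$ pairs, so some choice has no such pair. Fix that choice.

Each stage $h\le r$ has two kinds of states.

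- *Tree states* are action sequences of length $h-1$, and $x_1$ is the empty sequence. An action is appended to the sequence. The tree pairs $z$ of a stage receive distinct vectors from our collection as their features $\psi(z)$.
- *Sphere states* are the unit vectors $y\in\mathbb R^d$, with $\psi(y,a)=y/\rho_h$. Every action leads to a uniformly random sphere state.

At stage $r$ these transitions are replaced by a move to a single state with zero features and zero reward, where the process stays. The reward is one at a single tree pair $z^*$ of stage $r$, and zero elsewhere. The family is indexed by $z^*$.

*A1 holds.* At stage $r$, the weight vector $\psi(z^*)$ approximates the reward within $\mu$ on the tree and within $1/\lambda$ on the sphere. Both numbers are at most $\epsilon$. Backups into stages $h\ge r$ are zero.

Let $h<r$, and let $q=\psi^\top w\in\mathcal L_{h+1}$ have $\|q\|\le1$. The sphere states force $\|w\|_2\le\rho:=\rho_{h+1}$, and we have $\mu\rho^2\le\lambda^{-2}$. Let $m$ be the number of tree pairs at which $|q|>\epsilon/2$. Summing their feature vectors with the signs of $q$ and applying the Cauchy–Schwarz inequality gives

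$$
m^2/\lambda\le\rho^2(m+m^2\mu)\le\rho^2m+m^2/(2\lambda).
$$

Thus $m\le2\lambda\rho^2$ and $m\mu\le2/\lambda\le\epsilon/2$.

Let $b$ be $\mathcal PMq$ or $\mathcal PUq$. Then $|b|\le1$, and $b$ vanishes on the sphere states. The set $I$ of tree pairs with $|b|>\epsilon/2$ has at most $m$ elements. Put $w'=\sum_{z\in I}b(z)\psi(z)$. On the tree,

$$
|\psi^\top w'-b|\le\epsilon/2+m\mu\le\epsilon .
$$

On the sphere, the error is at most

$$
\|w'\|_2/\rho_h\le\sqrt{2m}/(\lambda\rho)\le2/\sqrt\lambda=\epsilon .
$$

Homogeneity extends these bounds to all $q\in\mathcal L_{h+1}$.

*The search is hard.* Draw $z^*$ uniformly. Until $z^*$ is visited, the observations do not depend on it, and each episode visits one tree pair of stage $r$. Count a run of the returned policy as one further episode. The probability that any of these episodes visits $z^*$ is at most $(A^r/2)/A^r=1/2$. Since $V^*(x_1)=1$, the expected loss is at least $1/2$ on average over $z^*$, and hence for some $z^*$. ∎

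## References

[1] H. Yao, C. Szepesvári, B. Ávila Pires, and X. Zhang, "Pseudo-MDPs and factored linear action models," *IEEE ADPRL*, 2014.

[2] B. Ávila Pires and C. Szepesvári, "Policy error bounds for model-based reinforcement learning with factored linear models," *COLT*, 2016.

[3] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *JMLR*, vol. 9, pp. 815–857, 2008.

[4] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill, "Learning near optimal policies with low inherent Bellman error," *ICML*, 2020.

[5] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" *ICLR*, 2020.

[6] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[7] P. Amortila, T. Cao, and A. Krishnamurthy, "Mitigating covariate shift in misspecified regression with applications to reinforcement learning," *COLT*, 2024.

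[8] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[9] N. Golowich and A. Moitra, "Linear Bellman completeness suffices for efficient online reinforcement learning with few actions," *COLT*, 2024.

[10] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual decision processes with low Bellman rank are PAC-learnable," *ICML*, 2017.

[11] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, vol. 17, 2016.
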